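# A Short Proof That Pairwise Contributions Suffice in Promotion Optimization with Additive Cross-Item Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Kalas, and Perakis (2021) approximate a retailer's profit by adding up the contributions of groups of at most $\kappa$ simultaneously promoted items. Their main theorem states that, when cross-item effects on demand are additive, all of these approximations with $\kappa\ge2$ coincide. We prove this theorem in full generality from a single identity: the profit from promoting a set of items in one period is a quadratic polynomial whose coefficients are the contributions. The proof uses no alternating sums or difference operators, and it also gives the value of every pairwise contribution. A second identity then yields a short, self-contained proof of their integrality theorem: with substitutable items, two prices per item, and no business rules, the linear relaxation of the pairwise approximation has an integral optimal solution.

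**Keywords:** promotions • retail analytics • integer optimization • pseudo-Boolean functions

## 1. Introduction

A discount on one supermarket product changes the sales of its neighbors on the shelf, as well as its own sales in later weeks. Promotions within a category therefore have to be planned together. With $N$ items, there are exponentially many groups that could be promoted in a given week, and each group might have an effect on profit that its subgroups do not explain.

Cohen et al. (2021) handle this difficulty with a hierarchy of integer programs. The program $App(\kappa)$ keeps the contributions of groups of at most $\kappa$ items. Their main result, Theorem 1, is that $App(2)=App(3)=\dots=App(N)$ when cross-item effects are additive. They prove it by expanding an eight-term expression for triples and then running an induction that requires a second long cancellation.

The goal of this paper is to remove these calculations. An item's margin is affine in its own promotion indicator. Under additivity, the demand that it loses to other promotions is affine in the other indicators. The product is quadratic, and the contributions can be read from it.

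### 1.1. Contributions

The theorems below are those of Cohen et al. (2021). Our contribution concerns their proofs.

- **We prove the main theorem from one identity.** The only hypothesis is additivity of the cross-item effects. The price ladders, the dependence on an item's own past prices, the signs of the effects, and the business rules are arbitrary.
- **We obtain the pairwise contributions at no extra cost.** Their formula, which Cohen et al. derive in a separate three-case calculation, is a coefficient in the same identity.
- **We prove the integrality theorem without network flows.** For additive demand with substitutable items, two prices, and no business rules, the result follows by writing $z$ as the midpoint of $z^2$ and $2z-z^2$.

### 1.2. Literature Review

We draw on three lines of work.

**1.2.1. Price Optimization.** Cohen et al. (2017) introduce the unilateral approximation for a single item, and Cohen et al. (2021) extend it to the hierarchy studied here. The latter paper remarks that its theorem holds for any sum of functions of two decisions. For demand that is additive in current prices and does not depend on past prices, Ito and Fujimaki (2016a) split profit into one-item and two-item terms and obtain a binary quadratic program. The quadratic view of profit is thus already in their work. Ito and Fujimaki (2016b) connect substitution with supermodularity and minimum cuts.

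**1.2.2. Decompositions of Functions.** The shortest earlier route to the main theorem that we know uses finite differences. Couceiro et al. (2011, Propositions 3.1–3.3) show that a function is a sum of functions of at most $k$ variables exactly when its mixed differences of order above $k$ vanish at a base point. Kuo et al. (2010) study such decompositions for general commuting projections. We instead compare coefficients. This is the classical idea behind the uniqueness of the multilinear polynomial of a pseudo-Boolean function (Hammer and Rudeanu 1968, Boros and Hammer 2002). Section 4 compares the two routes.

**1.2.3. Integral Relaxations.** Cohen et al. (2021) obtain integrality from the selection problem of Rhys (1970); see also Balinski (1970). The underlying polytope is an order polytope, whose vertices are known to be binary (Stanley 1986). Dependent randomized rounding gives another approach to integrality results of this kind (Bertsimas et al. 1999). We borrow the midpoint identity from operator algebras, where it is a standard way to show that the extreme positive contractions are projections (see Sakai 1971 for that fact). None of these results is assumed in our proofs.

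**1.2.4. Structure of the Paper.** Section 2 sets up the model. Section 3 states the results and proves integrality. Section 4 interprets the identity and compares the proofs, and Section 5 concludes. The proofs of Theorem 1 and Corollary 1 are in the appendix.

## 2. Problem Formulation

There are $N\ge2$ items and $T$ periods. In period $t$, item $i$ has unit cost $c_t^i$ and price $p_t^i$. The price is either the regular price $q^0$ or one of $K^i\ge1$ lower promotion prices. Prices before period 1 are fixed. A *plan* $\mathbf p$ specifies all the prices $p_t^i$, and $\mathbf p^0$ is the plan with no promotions.

### 2.1. Assumptions

We use the demand model of Cohen et al. (2021, Equation (8)).

**Assumption 1 (Additive Cross-Item Effects).** *The demand for item $i$ in period $t$ is*

$$
d_t^i(\mathbf p)=h_t^i\big(p_t^i,p_{t-1}^i,\dots,p_{t-M^i}^i\big)+\sum_{j\ne i}H_t^{ji}\big(p_t^j\big),\tag{1}
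$$

*where $M^i\ge0$ is an integer and $h_t^i$ and $H_t^{ji}$ are arbitrary real-valued functions.*

The items are *substitutable* if every $H_t^{ji}$ is nondecreasing. This property is needed only in Section 3.1.

### 2.2. Business Rules

Business rules, such as limits on the number or spacing of promotions, restrict the set of feasible plans. The retailer maximizes

$$
MPOP(\mathbf p)=\sum_{i=1}^N\sum_{t=1}^T\big(p_t^i-c_t^i\big)\,d_t^i(\mathbf p)
$$

over that set. The form of the rules will play no role, because we compare objectives plan by plan.

## 3. Solution Approach

Fix a period $t$ and one promotion price $r^i$ for each item $i$. For $S\subseteq\{1,\dots,N\}$, let $F_t(S)$ be the profit over the whole horizon when each $i\in S$ has price $r^i$ in period $t$ and every other price is regular.

The *contribution* of $S$ is the part of this profit that its proper subsets do not account for. It is defined recursively by

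$$
b_t^S=F_t(S)-\sum_{R\subsetneq S}b_t^R.\tag{2}
$$

Thus $b_t^\emptyset=MPOP(\mathbf p^0)$, and $b_t^i$ and $b_t^{ij}$ are the unilateral and pairwise contributions. The number $b_t^S$ depends only on the prices $r^i$ with $i\in S$. Cohen et al. (2021, Appendix) give both the recursion (2) and its inclusion–exclusion form. We need only the recursion.

Suppose that a plan promotes the set $S_t$ in period $t$. The program $App(\kappa)$ maximizes, over feasible plans,

$$
MPOP(\mathbf p^0)+\sum_{t=1}^T\ \sum_{R\subseteq S_t,\ 1\le|R|\le\kappa}b_t^R,\tag{3}
$$

where the contributions are evaluated at the plan's promotion prices.

To state the theorem, write

$$
u_i=q^0-r^i,\qquad v_{ji}=H_t^{ji}(q^0)-H_t^{ji}(r^j).
$$

Here $u_i$ is the discount on item $i$, and $v_{ji}$ is the demand that item $i$ loses when item $j$ is promoted. It may be negative.

**Theorem 1.** *Under Assumption 1, for every period and every choice of promotion prices,*

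$$
b_t^S=0\quad\text{if }|S|\ge3,\qquad\qquad b_t^{ij}=u_iv_{ji}+u_jv_{ij}\quad\text{if }i\ne j.\tag{4}
$$

*Consequently, $App(2)=App(3)=\dots=App(N)$. These programs assign the same value to every plan, so they have the same optimal plans under any business rules.*

The proof is in the appendix. Theorem 1 does not say that (3) equals the true profit, because promotions of the same item in different periods may interact. As Cohen et al. observe, this gap disappears if demand is also additive over time and those pairs are included.

**Corollary 1.** *Suppose that Assumption 1 holds with*

$$
h_t^i=f_t^i(p_t^i)+\sum_{s=1}^{M^i}g_s^i(p_{t-s}^i).
$$

*Extend $App(2)$ by including the pairwise contributions of two promotions of the same item $i$ that are at most $M^i$ periods apart. The extended objective equals $MPOP(\mathbf p)$ for every plan, so its optimal plans are optimal for the retailer.*

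### 3.1. Integrality of App(2)

Suppose that $K^i=1$ for every item and that there are no business rules. Let $x_t^i$ indicate a promotion, and let $y_t^{ij}$ stand for $x_t^ix_t^j$, where $i<j$. Apart from a constant, the linear relaxation of $App(2)$ is

$$
\max\ \sum_t\Big(\sum_ib_t^ix_t^i+\sum_{i<j}b_t^{ij}y_t^{ij}\Big)
$$

subject to

$$
0\le x_t^i\le1,\qquad0\le y_t^{ij}\le x_t^i,\qquad y_t^{ij}\le x_t^j,\tag{5}
$$

$$
y_t^{ij}\ge x_t^i+x_t^j-1.\tag{6}
$$

As in Cohen et al. (2021), integrality means that this program has a binary optimal solution.

**Theorem 2.** *Suppose that Assumption 1 holds, the items are substitutable, $K^i=1$ for all $i$, and there are no business rules. Then the linear relaxation of $App(2)$ has a binary optimal solution.*

**Proof.** We need two lemmas.

**Lemma 1.** *Under Assumption 1 with substitutable items, $b_t^{ij}\ge0$.*

Indeed, all four factors in the formula for $b_t^{ij}$ in (4) are nonnegative.

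**Lemma 2.** *Every vertex of the polytope $P$ defined by (5) is binary.*

To see this, note that $P$ consists of the points of a unit cube that satisfy certain inequalities of the form "one coordinate is at most another." The maps $s\mapsto s^2$ and $s\mapsto2s-s^2$ are nondecreasing from $[0,1]$ to $[0,1]$. Applied coordinatewise, they therefore send $P$ into $P$. For $z\in P$,

$$
z=\tfrac12z^2+\tfrac12\big(2z-z^2\big).
$$

If $z$ is a vertex, this forces $z=z^2$, so $z$ is binary.

Now maximize the objective over $P$. The maximum is attained at a vertex, which is binary by Lemma 2. Raise each $y_t^{ij}$ to $\min\{x_t^i,x_t^j\}=x_t^ix_t^j$. By Lemma 1, the objective does not decrease. The new point is binary and satisfies both (5) and (6). It is optimal over $P$, and hence over the smaller region defined by (5) and (6). □

## 4. Insights

### 4.1. Cross-Item Effects

Formula (4) has a direct meaning. Promoting $j$ takes $v_{ji}$ units of demand from $i$. If $i$ is also on promotion, each lost unit is worth $u_i$ less, so the loss shrinks by $u_iv_{ji}$. Exchanging $i$ and $j$ gives the other term. Under Assumption 1, a third item changes neither the discount nor the number of units lost. This is why triples contribute nothing.

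### 4.2. Comparison with Earlier Proofs

The finite-difference proof of the vanishing statement in (4) has three steps:

1. Split the profit into terms that involve at most two items.
2. Identify $b_t^S$ with an iterated difference, that is, with an alternating sum over the $2^{|S|}$ subsets of $S$.
3. For each term, choose an item of $S$ that the term does not involve, and take that difference first to obtain zero.

Lemma 1 then requires a further computation of the second differences.

Our proof keeps only a version of the first step. Once profit is written as margin times demand, its coefficients already satisfy the definition (2). Steps 2 and 3 are not needed, and neither is the separate computation for Lemma 1. The only general fact used is that a recursion determines its values.

The saving is large relative to the proof of Cohen et al. (2021). It is more modest relative to the finite-difference proof, which is itself short and treats general functions.

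## 5. Conclusions

With additive cross-item effects, the profit from the promotions of a single period is a quadratic polynomial in the promotion indicators. Its degree gives $App(2)=\dots=App(N)$. For substitutable items its quadratic coefficients are nonnegative, and this gives integrality when there are two prices and no business rules. We have not revisited the rounding schemes or the performance bound of Cohen et al. (2021).

## Appendix. Proofs

**Proof of Theorem 1.** Fix $t$ and the prices $r^i$, and let $x\in\{0,1\}^N$ be the indicator vector of $S$.

If all other items keep their regular prices, the profit of item $i$ over the whole horizon depends only on the binary variable $x_i$. Write it as $A_i+B_ix_i$. By (1), promoting other items affects this profit only in period $t$. In that period item $i$ loses $\sum_{j\ne i}v_{ji}x_j$ units of demand, each with margin $q^0-c_t^i-u_ix_i$. Hence

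$$
F_t(S)=\sum_{i=1}^N\Big[A_i+B_ix_i-\big(q^0-c_t^i-u_ix_i\big)\sum_{j\ne i}v_{ji}x_j\Big].\tag{A.1}
$$

The only monomials on the right are $1$, $x_i$, and $x_ix_j$ with $i\ne j$. Let $a^R$ be the coefficient of $\prod_{i\in R}x_i$. Then $a^R=0$ for $|R|\ge3$, and $a^{\{i,j\}}=u_iv_{ji}+u_jv_{ij}$.

The monomial $\prod_{i\in R}x_i$ equals one if $R\subseteq S$ and zero otherwise. So (A.1) reads

$$
F_t(S)=\sum_{R\subseteq S}a^R\qquad\text{for every }S.
$$

This is the recursion (2), with $a$ in place of $b_t$. Therefore $b_t^S=a^S$, which proves (4). In particular, (3) is the same for all $\kappa\ge2$. □

**Proof of Corollary 1.** Fix a promotion price for every item–period pair $(i,t)$, and let $x_t^i$ indicate whether it is used. Define the contributions of sets of such pairs by the same recursion (2).

The term $(p_t^i-c_t^i)f_t^i(p_t^i)$ depends only on $x_t^i$, so it is affine in $x_t^i$. Every other term of the profit is a margin, affine in $x_t^i$, multiplied by a constant or by an affine function of one different indicator. Thus $MPOP$ is a polynomial whose only monomials are

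$$
1,\qquad x_t^i,\qquad x_t^ix_t^j\ \ (j\ne i),\qquad x_t^ix_{t-s}^i\ \ (1\le s\le M^i).
$$

As in the previous proof, its coefficients satisfy the recursion and so are the contributions. The extended $App(2)$ retains all of these terms. Since the promotion prices were arbitrary, its objective equals $MPOP$ on every plan. □

## References

Balinski ML (1970) On a selection problem. *Management Sci.* 17(3):230–231.

Bertsimas D, Teo C, Vohra R (1999) On dependent randomized rounding algorithms. *Oper. Res. Lett.* 24:105–114.

Boros E, Hammer PL (2002) Pseudo-Boolean optimization. *Discrete Appl. Math.* 123:155–225.

Cohen MC, Kalas JJ, Perakis G (2021) Promotion optimization for multiple items in supermarkets. *Management Sci.* 67(4):2340–2364.

Cohen MC, Leung NHZ, Panchamgam K, Perakis G, Smith A (2017) The impact of linear optimization on promotion planning. *Oper. Res.* 65(2):446–468.

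Couceiro M, Lehtonen E, Waldhauser T (2011) Additive decomposability of functions over abelian groups. Preprint, arXiv:1105.3464.

Hammer PL, Rudeanu S (1968) *Boolean Methods in Operations Research and Related Areas* (Springer, Berlin).

Ito S, Fujimaki R (2016a) Optimization beyond prediction: Prescriptive price optimization. Preprint, arXiv:1605.05422.

Ito S, Fujimaki R (2016b) Large-scale price optimization via network flow. *Adv. Neural Inform. Processing Systems* 29.

Kuo FY, Sloan IH, Wasilkowski GW, Woźniakowski H (2010) On decompositions of multivariate functions. *Math. Comp.* 79:953–966.

Rhys J (1970) A selection problem of shared fixed costs and network flows. *Management Sci.* 17(3):200–207.

Sakai S (1971) *C\*-Algebras and W\*-Algebras* (Springer, Berlin).

Stanley RP (1986) Two poset polytopes. *Discrete Comput. Geom.* 1:9–23.
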